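# THE EXACT RECOVERY THRESHOLD OF TRACE INVARIANT MATRICES FOR TENSOR PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Tensor PCA of order $k\ge3$ and dimension $n$ at signal-to-noise ratio $\beta=\lambda n^{k/4}$. Cutting an edge of a trace invariant gives an $n\times n$ matrix whose top eigenvector may reveal the spike. We ask how much these matrices know about the spike, whatever is done with them. Suppose that a statistician receives the exact matrices of all $\mathrm O(n)^k$ trace invariants of degree at most $D$, and has unlimited computing power. We prove that the best squared correlation with the signal converges to $(1-1/\Sigma_D(\lambda))_+$, where the polynomial $\Sigma_D$ counts one-particle irreducible graphs. Thus (i) below an explicit constant $\lambda_D$, recovery from these matrices is information-theoretically impossible, (ii) above it, the top eigenvector of one explicit combination of them is Bayes optimal, and (iii) $\lambda_D\sim(e/D)^{(k-2)/4}$ for large $D$. The proof moves the signal and the noise together along directions that leave every observed entry unchanged.

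## 1 INTRODUCTION

Tensor PCA (Richard & Montanari (2014)) is the problem of estimating a rank-one tensor hidden in Gaussian noise. We use the model
$$T=\beta\,v_1\otimes\cdots\otimes v_k+Z,\qquad \beta=\lambda n^{k/4},\qquad v_1=\dots=v_m=v. \tag{1}$$
Here $k\ge3$, the entries of $Z\in(\mathbb R^n)^{\otimes k}$ are independent standard Gaussians, and $v$ is uniform on the unit sphere and independent of $Z$. The case $m=k$ is the spike $v^{\otimes k}$, and $m=1$ is a spike with unrelated factors. The unit vectors $v_{m+1},\dots,v_k$ are arbitrary. Our impossibility result holds even if they are known, and our algorithm does not use them.

The paper *A new framework for tensor PCA based on trace invariants* (Anonymous, called the source paper below; see also Ouerfelli et al. (2022)) attaches a matrix $M_{\mathcal G,e}(T)$ to each edge $e$ of an edge-colored graph $\mathcal G$. It estimates $v$ by a top eigenvector. Its Theorem 4 asserts, from a variance computation, that a single graph cannot succeed below $n^{k/4}$.

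A variance computation leaves room for other uses of these matrices. One could combine many graphs, apply nonlinear functions, or search over all tensors compatible with the observed entries. The tensor itself allows recovery at $\beta\asymp\sqrt n$. This raises a question: **how much of that information survives in the matrices of degree at most $D$?**

**Related work** Sharp thresholds are known for particular spectral methods. They include unfolding and partial traces (Ben Arous et al. (2021), Feldman & Donoho (2023), Szwagier et al. (2026)) and low levels of the Kikuchi hierarchy of Wein et al. (2019) (Bandeira et al. (2024)). Li (2025) reaches every fixed $\lambda>0$ in polynomial time by counting chains of well-connected blocks. The superexponential number of blocks, which drives his result, also makes our $\lambda_D$ tend to zero.

On the negative side, Kunisky et al. (2024) built a nearly orthogonal basis of centered tensor networks, close to the Wick-ordered networks used here. They and Fu & Sohn (2026) bound the accuracy of estimators that are themselves low-degree polynomials. Such bounds do not cover arbitrary functions of low-degree polynomials. Hsieh et al. (2026) obtained results of this stronger kind for testing, after adding noise. They treat symmetric polynomials of a vector and a single subgraph count of a matrix.

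The contribution of this paper is an exact answer for a statistic with order $n^2$ polynomial coordinates, with no added noise and no restriction on the estimator. We obtain both the threshold constant and the optimal correlation above it. One step shows that irreducible graph matrices add up like independent Wigner matrices. Related semicircular behavior was proved for other families of graph matrices by Potechin & Xu (2026) and de la Cerda et al. (2026). Our proof of that step combines Stein kernels (Nourdin & Peccati (2012)) with moment interpolation in the style of Bandeira et al. (2023). The impossibility proof integrates by parts in the unknown parameter, as in the van Trees inequality (Gill & Levit (1995)).

**Notations** The integers $k,m,D$ are fixed and $n\to\infty$. The parameter $\lambda$ may depend on $n$ if it has a finite limit, possibly zero. Limiting formulas are evaluated at that limit. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Repeated tensor indices are summed.

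We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $(\mathbb E\|\xi\|^p)^{1/p}=O(n^\varepsilon a_n)$ for all fixed $p$ and $\varepsilon>0$. An event is *overwhelming* if it fails with probability $O(n^{-p})$ for every $p$. A GOE matrix $G$ has off-diagonal variance $1/n$.

## 2 GENERAL FRAMEWORK AND MAIN RESULTS

### 2.1 What does the statistician observe?

Each vertex of a graph stands for a copy of $T$ and has one half-edge of each color $1,\dots,k$. Edges join half-edges of the same color. These graphs give the invariants of $\mathrm O(n)^k$. They include the melon, the tetrahedron and all perfect one-factorization graphs.

A *two-point graph* $H$ is a connected graph of this kind with two ordered open edges, called legs, of a common color $c(H)$. It is what remains after cutting an edge of a closed connected graph. We write $|H|$ for its degree (its number of vertices) and $M_H(T)$ for its matrix. Exchanging the legs gives $H^\top$. Graphs are taken up to isomorphisms that preserve the colors and the order of the legs.

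The observation is
$$\mathcal M_D(T)=\big(M_H(T)\big)_{|H|\le D}.$$
Taking traces recovers every invariant $I_{\mathcal G}(T)$ of degree at most $D$.

### 2.2 Which graphs bring new information?

We call $H$ *irreducible* if the two vertices carrying its legs cannot be separated by deleting one edge. Every two-point graph is uniquely a chain of irreducible blocks, and its matrix is the product of theirs.

We also remove from each matrix the contributions of smaller graphs, by Wick ordering. With $Z'$ an independent copy of $Z$, set
$$X_H(T)=n^{-k|H|/4}\,\mathbb E_{Z'}\,M_H\big(T+\sqrt{-1}\,Z'\big). \tag{2}$$
This is an explicit finite combination of tensor contractions, given in (5) below.

**Lemma 1.** *The collections $\mathcal M_D(T)$ and $(X_H(T): H\text{ irreducible},\ |H|\le D)$ are polynomial functions of each other.*

### 2.3 Phase transition for a combination of graphs

**Theorem 2.** *Let $\alpha_H=\alpha_{H^\top}$ be real coefficients, constant or convergent as $n\to\infty$. Suppose they are supported on a fixed finite set of irreducible graphs with $c(H)\le m$. Then $T$ can be coupled with a GOE matrix $G$, independent of $v$, so that in probability*
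$$\Big\|\sum_H\alpha_HX_H(T)-\Big(\sum_H\alpha_H\lambda^{|H|}\Big)vv^\top-\Big(\sum_H\alpha_H^2\Big)^{1/2}G\Big\|\to0.$$

All the matrices come from one tensor, but their noises add as if they were independent. By Cauchy–Schwarz, the best coefficients are $\alpha_H=\lambda^{|H|}$.

> **Algorithm 1:** Recovery from a family $\mathcal H$ of irreducible graphs
>
> **Input:** $\lambda$ and $F=(X_H(T))_{H\in\mathcal H}$
>
> **Goal:** Estimate $v$
>
> 1. Set $\theta_H=\lambda^{|H|}$ if $c(H)\le m$, and $\theta_H=0$ otherwise.
> 2. Form $X=\sum_{H\in\mathcal H}\theta_HX_H(T)$.
>
> **Result:** A unit eigenvector $\hat v$ for the largest eigenvalue of $X$

### 2.4 Threshold for an arbitrary estimator

A finite family $\mathcal H$ of irreducible graphs is *closed* if it is stable under $H\mapsto H^\top$ and contains every irreducible two-point subgraph of its members. Our main result says that no function of the data improves on Algorithm 1.

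**Theorem 3.** *Let $\mathcal H$ be closed. Put $\Sigma=\sum_{H\in\mathcal H}\theta_H^2$ and $\rho=(1-1/\Sigma)_+$, with $\rho=0$ if $\Sigma=0$. Then*
$$\lim_{n\to\infty}\ \sup_{u}\ \mathbb E\langle u(F),v\rangle^2=\lim_{n\to\infty}\mathbb E\langle\hat v,v\rangle^2=\rho,$$
*where the supremum is over all measurable maps $u$ into the unit sphere. Moreover,*
$$\mathbb E\,\big\|\,\mathbb E[vv^\top\mid F]-\rho\,\hat v\hat v^\top\big\|\to0.$$

Let $s_d$ be the number of irreducible graphs of degree $d$ with legs of a given color. Define
$$\Sigma_D(\lambda)=m\sum_{d\le D}s_d\lambda^{2d},$$
and for $D\ge2$ let $\lambda_D$ be the positive solution of $\Sigma_D(\lambda)=1$. Lemma 1 and Theorem 3 answer our question.

**Corollary 4.** *The optimal expected squared correlation with $v$ of an estimator based on $\mathcal M_D(T)$ converges to $(1-1/\Sigma_D(\lambda))_+$. It vanishes in the limit if and only if $\lambda\le\lambda_D$. In particular, it vanishes whenever $\beta=o(n^{k/4})$.*

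Theorem 2 alone cannot give this, because an error of small operator norm could still encode $v$. The proof instead perturbs $v$ and finds a perturbation of $Z$ that cancels the effect on $F$ exactly. Integration by parts along these directions gives
$$\mathbb E\,\big\|\big(X-(1+\Sigma)I\big)\,\mathbb E[vv^\top\mid F]\big\|\to0. \tag{3}$$
So all directions correlated with $v$ that can be read from $F$ come from the spectrum of $X$ near $1+\Sigma$. This is the position of the outlier when there is one.

## 3 SOME APPLICATIONS

In Sections 3.1 and 3.2 we take $k=3$ and $m=1$. Let $T_{(c)}$ be the $n\times n^2$ unfolding along color $c$, and let $S_c=T_{(c)}T_{(c)}^\top-n^2I$.

### 3.1 The melon and the tetrahedron

The melon gives $X_{\rm mel}=n^{-3/2}S_1$. For the tetrahedral matrix $M^{\rm tet}_{ii'}=T_{iab}T_{i'a'b'}T_{la'b}T_{lab'}$, formula (2) gives
$$n^3X_{\rm tet}=M^{\rm tet}-5nS_1-(\|T\|_F^2+2n^3)I.$$
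Hence $n^{-3}M^{\rm tet}$ differs from $X_{\rm tet}$ by a multiple of $I$ and an error $O_\prec(n^{-1/2})$.

By Theorem 2, the tetrahedral algorithm of the source paper has limiting squared correlation $(1-\lambda^{-8})_+$ in model (1). Unfolding has the known value $(1-\lambda^{-4})_+$. The two thresholds coincide, and the tetrahedron is more accurate above them. Used together, the two graphs have the lower threshold given by $\lambda^4+\lambda^8=1$.

### 3.2 The best estimator of degree four

There are three irreducible graphs of degree four with legs of color 1. They are the tetrahedron and the melon with a second melon inserted on color 2 or 3. Up to a multiple of $I$ and an error $O_\prec(n^{-1/2})$, Algorithm 1 uses
$$\frac{\lambda^2}{n^{3/2}}S_1+\frac{\lambda^4}{n^3}\Big(M^{\rm tet}+T_{(1)}(S_2\otimes I+I\otimes S_3)T_{(1)}^\top\Big).$$
It succeeds exactly when $\lambda^4+3\lambda^8>1$. No estimator based on graphs of degree at most four has a larger limiting correlation.

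### 3.3 The threshold as a function of the degree

**Proposition 5.** *As formal power series,*
$$\sum_ds_dx^d=\frac{g(x)}{1+g(x)},\qquad g(x)=x\frac{\mathrm d}{\mathrm dx}\log\sum_{d\ge0\text{ even}}\big((d-1)!!\big)^k\frac{x^d}{d!}. \tag{4}$$
*Moreover, $\lambda_D\sim(e/D)^{(k-2)/4}$ as $D\to\infty$.*

For $k=3$ this gives the following values.

| $D$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $s_D$ | 1 | 3 | 18 | 153 |
| $\lambda_D$ for $v_1\otimes v_2\otimes v_3$ | 1 | 0.812 | 0.735 | 0.690 |
| $\lambda_D$ for $v^{\otimes3}$ | 0.760 | 0.674 | 0.639 | 0.618 |

## 4 CONCLUSION

For recovery, the trace invariant matrices of bounded degree are worth exactly one spiked Wigner matrix. Each irreducible graph whose legs carry the signal adds $\lambda^{2|H|}$ to its squared signal-to-noise ratio. Once the tensor is replaced by these matrices, the statistical and algorithmic thresholds coincide.

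Our results concern recovery, fixed degree and independent noise entries. They do not cover symmetrized noise, or graphs such as the tadpole that contract indices of different colors. We also leave open whether detection with vanishing error is impossible below $\lambda_D$.

## REFERENCES

Anonymous. A new framework for tensor PCA based on trace invariants. Double-blind submission.

A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. Preprint, 2024.

A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

G. Ben Arous, D. Z. Huang, J. Huang. Long random matrices and tensor unfolding. arXiv:2110.10210, 2021.

F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

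S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

M. Feldman, D. Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*, 2023.

D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.

J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

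M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.*, 2021.

I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.

M. Ouerfelli, M. Tamaazousti, V. Rivasseau. Random tensor theory for tensor decomposition. *AAAI*, 2022.

A. Potechin, J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

T. Szwagier, X. Mai, J. H. de Morais Goulart. A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137, 2026.

A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A USEFUL THEOREMS

- **(A1) Iterated Khintchine inequality** (Haagerup & Pisier (1993), Bandeira et al. (2025)). Fix $d$. Let $g^1,\dots,g^d$ be independent standard Gaussian vectors and $C_{a_1\dots a_d}$ deterministic matrices, with all dimensions polynomial in $n$. Then
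$$\|g^1_{a_1}\cdots g^d_{a_d}C_{a_1\dots a_d}\|\prec\max_{S\subseteq[d]}\|C^S\|.$$
The flattening $C^S$ adds $(a_x)_{x\in S}$ to the row index and the other $a_x$ to the column index.

- **(A2) Hypercontractivity** (Ledoux & Talagrand (1991)). A polynomial $f(Z)$ of degree at most $d$ with values in a normed space satisfies $\|f\|_{L^p}\le C_d\,p^{d/2}\|f\|_{L^2}$ for $p\ge2$.

- **(A3) Gaussian divergence** (Nourdin & Peccati (2012)). Let $\delta(w)=\langle w,Z\rangle-\operatorname{div}_Zw$, and let $\partial_\xi$ denote the derivative in direction $\xi$. Let $f$ and $w$ be locally Lipschitz, with polynomially growing values and derivatives. Then
$$\mathbb E[f\,\delta(w)]=\mathbb E\langle\nabla f,w\rangle,\qquad \mathbb E\,\delta(w)^2\le\mathbb E\|w\|^2+\mathbb E\|\partial_{Z'}w\|^2,\qquad \operatorname{Var}f\le\mathbb E\|\nabla f\|^2.$$

- **(A4) Spiked GOE** (Benaych-Georges & Nadakuditi (2011), Noiry (2021)). Let $t>0$. The spectral measure of $tvv^\top+G$ at $v$ converges weakly in probability. Its limit has a density on $[-2,2]$ and an atom of mass $(1-t^{-2})_+$ at $t+1/t$. If $t>1$, the two largest eigenvalues tend to $t+1/t$ and $2$, and the squared correlation of the top eigenvector with $v$ tends to $1-t^{-2}$.

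- **(A5) Pseudo-inverse** (Golub & Pereyra (1973)). If a smooth matrix function $A$ has locally constant rank, then $A^+$ is smooth and $\|\partial A^+\|\le3\|A^+\|^2\|\partial A\|$.

We also use one elementary fact.

- **(A6) Derivatives.** For $f$ as in (A2), $\|\partial_{Z'}f(Z)\|_{L^p}\le C_d\|f\|_{L^p}$. Indeed, $t\mapsto f(Z\cos t+Z'\sin t)$ is a trigonometric polynomial. Its derivative at zero is a fixed combination of $2d+1$ of its values, each distributed as $f(Z)$.

## B GAUSSIAN CALCULUS ON GRAPHS

All bounds below hold conditionally on $v$, uniformly.

### B.1 Networks and their cuts

In a *network*, each end of an edge of color $c$ is one of three things:

- a half-edge of color $c$ at a vertex;
- a *leg*, which is a free index;
- a *cap*, which is a contraction with $v_c$.

Networks may be disconnected, and they have no caps unless we say so. The tensor $[Y]$ is obtained by placing $n^{-k/4}T$ at each vertex of $Y$ and contracting.

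For a vertex set $S$, let $\partial S$ be the set of its half-edges whose edge does not have both ends in $S$. Deleting $S$ and turning $\partial S$ into legs gives $Y\setminus S$. Replacing every half-edge of $S$ by a cap gives $Y_S$.

**Lemma 6.**

*(a) Let $\Omega$ be a set of vertices, possibly together with two legs of equal color. The number of edges leaving $\Omega$ is not one. If it is two, these edges have the same color.*

*(b) If a network has exactly two legs, or exactly one leg of each color, then all its legs lie in one component.*

*(c) Let $H$ be irreducible and $\emptyset\ne S\subseteq V(H)$. Then $|\partial S|\ge2$, and equality makes $S$ a two-point subgraph. If equality holds and $S\ne V(H)$, then $S$ carries no leg of $H$, and the two legs of $H$ remain connected in $H\setminus S$.*

*Proof.* Take any set of vertices and legs. The number of edges of color $c$ leaving it has the parity of its number of vertices plus its number of legs of color $c$. Since $k\ge3$, this gives (a) and (b).

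In (c), each component of $S$ has nonempty boundary, hence boundary of size at least two. So $|\partial S|=2$ forces $S$ to be connected. A proper subset carrying both legs has at least one more boundary edge. A subset carrying exactly one leg has at least two more, by irreducibility. Finally, two edge-disjoint paths join the vertices carrying the legs. A path through $S$ uses both boundary edges, so one of the two paths avoids $S$. ∎

### B.2 Wick ordering

Put ${:}Y{:}(T)=\mathbb E_{Z'}[Y](T+\sqrt{-1}Z')$, so that $X_H={:}H{:}$.

Given a partial matching $\mu$ of the vertices, delete each matched pair and join its edges color by color. This creates $L(\mu)$ closed loops and leaves a network $Y/\mu$. Set $c_\mu=n^{L(\mu)-k|\mu|/2}$. The standard identities for Wick products (Janson (1997), Chapter 3) read
$${:}Y{:}=\sum_\mu(-1)^{|\mu|}c_\mu\,[Y/\mu], \tag{5}$$
$${:}Y{:}\otimes{:}Y'{:}=\sum_{\mu\text{ between }Y\text{ and }Y'}c_\mu\,{:}(Y\sqcup Y')/\mu{:}, \tag{6}$$
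$${:}Y{:}(T)=\sum_{R\subseteq V(Y)}\lambda^{|R|}\,{:}Y_R{:}(Z), \tag{7}$$
$$\nabla{:}Y{:}=n^{-k/4}\sum_{x\in V(Y)}{:}Y\setminus x{:},\qquad \delta\big(n^{-k/4}{:}Y\setminus x{:}(Z)\big)={:}Y{:}(Z). \tag{8}$$
These are polynomial identities and remain valid with caps. Identity (6) also holds when legs of $Y$ are glued to legs of $Y'$, with loops counted after gluing.

Suppose no legs are glued in (6), and let $S$ be the set of matched vertices of $Y$. Each loop contains one of the $(k|S|-|\partial S|)/2$ edges inside $S$. Therefore
$$c_\mu\le n^{-|\partial S|/2}. \tag{9}$$

### B.3 Norms of networks

**Lemma 7.** *Let $Y$ be a network, possibly with caps, whose $\ell$ legs are divided into rows and columns. Suppose $\kappa$ edges have exactly one capped end. Let $f$ be the least number of edges whose removal separates the row legs from the column legs. Then*
$$\|{:}Y{:}(Z)\|\prec n^{(\ell-\kappa-2f)/4},\qquad \|{:}Y{:}(T)\|\prec n^{(\ell-2f)/4}.$$
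*Taking all legs as rows gives Frobenius bounds, with $f=0$.*

*Proof.* Place independent Gaussian tensors $\sqrt d\,Z^1,\dots,\sqrt d\,Z^d$ at the $d$ vertices. Conditionally on $d^{-1/2}\sum_xZ^x=Z$, they have mean $Z$ and cross-covariance $-I$. So the conditional expectation of this network is ${:}Y{:}(Z)$. By Jensen's inequality and (A1), it suffices to bound the flattenings of its coefficient tensor.

A flattening assigns each vertex to the rows or the columns, and it is a tensor product over edges. An uncapped edge has norm $\sqrt n$ if both ends are on the same side. Every other edge has norm one. There are $(kd+\ell-\kappa)/2$ uncapped edges, and at least $f$ of them cross. Multiplying by $n^{-kd/4}$ gives the first bound.

For the second, use (7) and choose $f$ edge-disjoint paths from row legs to column legs. A path that meets $R$ supplies two singly capped edges of $Y_R$. The other paths survive in $Y_R$. Hence $\kappa(Y_R)+2f(Y_R)\ge2f$. ∎

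Let $H$ be irreducible and $\emptyset\ne R\subsetneq V(H)$. By Lemma 6(c), the network $H_R$ has $\kappa\ge3$, or $\kappa=2$ and $f=1$. Thus
$$\|{:}H_R{:}(Z)\|\prec n^{-1/4},\qquad X_H(T)=X_H(Z)+\lambda^{|H|}v_{c(H)}v_{c(H)}^\top+O_\prec(n^{-1/4}). \tag{10}$$
Every Wick-ordered two-leg network has operator norm $\prec1$, by Lemma 6(b).

**Lemma 8.** *Let $Y$ have four legs, divided into a row pair and a column pair, each pair of a single color. If a path joins the two pairs, then $\|{:}Y{:}\|\prec1$. In general,*
$${:}Y{:}=\sum_r\gamma_r\,{:}Y'_r{:}\otimes{:}Y''_r{:}+O_\prec(1).$$
*The sum has boundedly many terms and $|\gamma_r|\le1$. The two-leg networks $Y'_r$ and $Y''_r$ carry the two pairs and have at most $|Y|$ vertices.*

*Proof.* In the first case $f=2$ by Lemma 6(a), and Lemma 7 applies. Otherwise $Y=Y'\sqcup Y''$. By (6), ${:}Y{:}$ equals ${:}Y'{:}\otimes{:}Y''{:}$ minus networks with fewer vertices. Their coefficients are at most one by (9). Conclude by induction. ∎

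### B.4 The basic contraction

The *root* of a two-point graph $K$ is the vertex carrying its first leg. Let $u_{K,ij}=n^{-k/4}{:}K\setminus\text{root}{:}_{ij}$, which is a tensor of order $k$. By (8), $\delta(u_{K,ij}(Z))=X_K(Z)_{ij}$.

**Lemma 9.** *For irreducible $H$ and $K$,*
$$\langle\nabla X_{H,ij},u_{K,i'j'}\rangle=\frac1n\sum_{\iota}{:}H\setminus\iota(K){:}_{ij,i'j'}+\sum_Yc_Y\,{:}Y{:}_{ij,i'j'}.$$
*Here $\iota$ runs over the embeddings of $K$ as a two-point subgraph of $H$. The second sum has boundedly many four-leg networks, with $|Y|\le|H|+|K|$ and $0\le c_Y\le n^{-3/2}$.*

*Proof.* By (6) and (8), the left side is $\sum_\mu c_\mu{:}(H\sqcup K)/\mu{:}$, over matchings between $H$ and $K$ that cover the root of $K$. Let $S$ be the matched part of $K$.

If $S\ne V(K)$, then Lemma 6(c) and (9) give $c_\mu\le n^{-3/2}$. If $S=V(K)$, then $c_\mu\le n^{-1}$. Equality means that each internal edge $xy$ of $K$ forms a loop with an edge $\mu(x)\mu(y)$ of $H$. This says that $\mu$ is an embedding. Otherwise at least one loop is lost. ∎

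A connected colored graph has no nontrivial automorphism fixing a vertex. So each irreducible two-point subgraph of $H$, including $H$ itself, arises from exactly two pairs $(K,\iota)$, one for each order of its legs.

## C PROOFS

### Proof of Lemma 1

By (5), $X_H-n^{-k|H|/4}M_H$ is a combination of two-leg networks with fewer than $|H|$ vertices. The open component of such a network is the identity or a product of matrices of irreducible graphs. Each closed component is the trace of such a product. The change of variables is therefore triangular in the degree, and induction proves the claim. ∎

### Proof of Theorem 2

By (10), it suffices to compare $\sum_H\alpha_HX_H(Z)$ with a GOE matrix. We first treat the part $W$ coming from one color. Let $\sigma^2$ be the sum of the corresponding $\alpha_H^2$.

**The Stein kernel.** Set $\Gamma_{ij,i'j'}=\langle\nabla W_{ij},\sum_K\alpha_Ku_{K,i'j'}\rangle$, with $K$ of that color. By (A3), every polynomial $f$ satisfies
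$$\mathbb E[W_{i'j'}f(W)]=\mathbb E[\Gamma_{ij,i'j'}\,\partial_{ij}f(W)].$$
In Lemma 9, the embeddings onto the whole of $H$ contribute $\frac{\sigma^2}n(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$ to $\Gamma$. This is the covariance of $\sigma G$. Call the remainder $\Delta$.

Using Schatten norms, define
$$\|\Delta\|_\star=\sup\big\{|\Delta_{ij,i'j'}M_{ji'}M'_{j'i}|:\ \|M\|_{S_r}\le1,\ \|M'\|_{S_{r'}}\le1,\ \tfrac1r+\tfrac1{r'}=1\big\}.$$
Such pairs satisfy $\|M\|_F\|M'\|_F\le\sqrt n$ and $\|M\|_{S_1}\|M'\|_{S_1}\le n$.

Apply Lemma 8 to the pairs $\{j,i'\}$ and $\{j',i\}$. It gives $\|{:}Y{:}\|_\star\prec n$ for every four-leg network of this color, and $\|{:}Y{:}\|_\star\prec\sqrt n$ if a path joins the pairs. For a proper embedding, $i$ and $j$ remain connected in $H\setminus\iota(K)$ by Lemma 6(c). Lemma 9 therefore gives
$$\|\Delta\|_\star\prec n^{-1}\sqrt n+n^{-3/2}n=2n^{-1/2}.$$

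**Interpolation.** Let $W_t=\sqrt t\,W+\sqrt{1-t}\,\sigma G$, with $G$ independent, and let $\phi(t)=n^{-1}\mathbb E\operatorname{Tr}W_t^p$. Integration by parts and Hölder's inequality give
$$|\phi'(t)|=\frac p{2n}\Big|\sum_{a+b=p-2}\mathbb E\,\Delta_{ij,i'j'}(W_t^a)_{ji'}(W_t^b)_{j'i}\Big|\le\frac{p^2}{2n}\,\mathbb E\big[\|\Delta\|_\star\operatorname{Tr}|W_t|^{p-2}\big].$$
For fixed $p$ this tends to zero, since $\|W_t\|\prec1$.

Divide the $k+2$ legs of $H\setminus x$ into the two old legs and the $k$ new ones. Then $f=2$ by Lemma 6(a). Lemma 7 gives, as operators between matrices and tensors,
$$\|\nabla X_H\|\prec n^{-1/2},\qquad\|u_H\|\prec n^{-1/2}, \tag{11}$$
both at $Z$ and at $T$. By (A3), the variance of $n^{-1}\operatorname{Tr}W^p$ tends to zero. So the spectral distribution of $W$ converges in probability to the semicircle law on $[-2\sigma,2\sigma]$.

Now take $p$ even and of order $\log^2n$. Hölder's inequality gives $|\phi'|\le\frac{p^2}2\big\|\|\Delta\|_\star\big\|_{L^{p/2}}\,\phi^{1-2/p}$. By (A2),
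$$|\phi(1)^{2/p}-\phi(0)^{2/p}|\le p^{O(1)}n^{-1/3}\to0.$$
Since $\phi(0)^{1/p}\le2\sigma+o(1)$ and $n^{1/p}\to1$, Markov's inequality gives $\|W\|\le2\sigma+o(1)$ in probability. The semicircle law is supported on an interval. Hence the ordered eigenvalues of $W$ and of $\sigma G$ differ uniformly by $o(1)$, in probability.

**Coupling.** Write $W_c,\sigma_c$ for the objects of color $c$, and $\Lambda_c$ for the diagonal matrix of ordered eigenvalues of $W_c$. By $\mathrm O(n)^k$ invariance, $(W_c)_c$ has the law of $(O_c\Lambda_cO_c^\top)_c$, where the $O_c$ are independent Haar matrices, independent of $(\Lambda_c)_c$. Replace the $\Lambda_c$ by the spectra of independent matrices $\sigma_cG_c$. This changes each term by $o(1)$ in norm and produces independent multiples of GOE matrices. Their sum has the required law. ∎

### Proof of Theorem 3

Let $D$ be the largest degree in $\mathcal H$. Networks are evaluated at $T$ unless we say otherwise. The data $F$ lie in the Euclidean space
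$$\mathcal Y=\{(y_H)_{H\in\mathcal H}:\ y_{H^\top}=y_H^\top\}.$$
Define $A$, from tensors to $\mathcal Y$, and $B$, in the other direction, by
$$A\xi=\sqrt n\,\partial_\xi F,\qquad By=\frac{\sqrt n}2\sum_{K\in\mathcal H}y_{K,ij}\,u_{K,ij}.$$
By (11), $\|A\|,\|B\|\prec1$.

**Step 1: inverting the differential.** The entries of $F$ can satisfy exact relations. For example, two cuts of one closed graph have the same trace. So $A$ need not be onto, and we introduce two spaces of bounded dimension to handle this.

- Let $\mathcal V_H$ be the span of the values $[Y]$ of two-leg networks of color $c(H)$ with at most $3D-|H|$ vertices. Put $\mathcal V=\mathcal Y\cap\bigoplus_H\mathcal V_H$. Let $P$ be the orthogonal projection of $\mathcal Y$ onto $\mathcal V^\perp$.
- Let $\mathcal E$ be the span of the values of networks with one leg of each color and at most $3D-1$ vertices. Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$.

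The orthogonal projection onto $\mathcal Y$ maps $\bigoplus_H\mathcal V_H$ into $\mathcal V$. By Lemma 6(b) and (5), $\mathcal E$ is spanned by the tensors $e_U=n^{-k/4}{:}U{:}$, where $U$ runs over the connected networks in its definition. Put
$$\tilde A\xi=\big(A\xi,\ (\langle e_U,\xi\rangle)_U\big).$$

**Lemma 10.** *We have $\|\tilde A\|\prec1$. For each $\varepsilon>0$, with overwhelming probability every nonzero singular value of $\tilde A$ exceeds $2n^{-\varepsilon}$.*

*Proof.* We establish four facts.

(i) *The operator $AB$ is almost triangular.* Since $\mathcal H$ is closed, Lemmas 8 and 9 give
$$AB=I+N+J+O_\prec(n^{-1/2}),\qquad (Ny)_H=\sum_{K\subsetneq H}{:}H\setminus K{:}\,[y_K]. \tag{12}$$
The sum is over proper irreducible two-point subgraphs, and $y_K$ is inserted in place of $K$. The factor $1/2$ in $B$ cancels the two orders of the legs of $K$.

The operator $J$ collects the product terms of Lemma 8, projected onto $\mathcal Y$. Its range lies in $\mathcal V$, because $2D\le3D-|H|$. A path joins the two pairs of legs of $H\setminus K$, so $\|N\|\prec1$. Then (12) gives $\|J\|\prec1$. The operator $N$ strictly raises the degree of the component, and $P$ preserves it. Hence $(PNP)^D=0$.

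(ii) *The Gram matrix of the $e_U$ is $I+O_\prec(n^{-1/2})$.* Expand $\langle e_U,e_{U'}\rangle$ by (6), with $k$ glued edges. Each term is $n^{-k/2}c_\mu$ times a closed Wick-ordered network, and such a network is $\prec1$.

The loops use at most $k|\mu|$ edges, and only a glued edge can form a loop alone. Thus $L(\mu)\le(k|\mu|+k)/2$. At equality, every edge at a matched vertex lies in a loop, so connectedness makes $\mu$ perfect. Each glued edge then forms a loop alone, and all other loops have two edges. This means that $\mu$ is the unique isomorphism $U\to U'$, and the term equals one. All other terms are $\prec n^{-1/2}$.

(iii) *We have $\|PB^\top e_U\|\prec n^{-1/2}$.* The vector $B^\top e_U$ is the projection onto $\mathcal Y$ of the family of matrices $\frac{\sqrt n}2\langle u_{H,ij},e_U\rangle$. Expand these by (6). Let $S$ consist of the root of $H$ and its matched vertices, so that $|S|=|\mu|+1$.

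Each loop contains an edge of $H$ with both ends in $S$. The coefficient of the term is therefore at most $n^{(1-|\partial S|)/2}$. It multiplies a two-leg network of Frobenius norm $\prec\sqrt n$.

If $S\ne V(H)$, then $|\partial S|\ge3$ and the term is $\prec n^{-1/2}$. If $S=V(H)$, the remaining network has $|U|-|H|+1\le3D-|H|$ vertices. It lies in $\mathcal V_H$, so $P$ removes it.

(iv) *We have $PA\Pi=A\Pi$.* By (5) and (8), $A^\top$ maps $\mathcal V$ into the span of networks with at most $(|H|-1)+(3D-|H|)$ vertices. That is, $A^\top\mathcal V\subseteq\mathcal E$.

Now work on the overwhelming event where all these bounds hold within a factor $n^{\varepsilon'}$, for a small $\varepsilon'>0$. Below, $C$ depends only on $k$ and $D$. By (ii) and (iii), $\|(I-\Pi)BP\|\le n^{-1/2+C\varepsilon'}$. With (i), this gives
$$PA\Pi BP=P+PNP+O(n^{-1/2+C\varepsilon'}).$$
By nilpotence, this operator has an inverse on $\mathcal V^\perp$ of norm at most $n^{C\varepsilon'}$.

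Given a tensor $\xi$, put $\xi_0=(I-\Pi)\xi$. By (ii), $\|\xi_0\|\le2\|\tilde A\xi\|$. By (iv), $A\xi-A\xi_0\in\mathcal V^\perp$, and we can solve $A\Pi By=A\xi-A\xi_0$ with $y\in\mathcal V^\perp$. The tensor $\xi'=\xi_0+\Pi By$ then satisfies
$$\tilde A\xi'=\tilde A\xi,\qquad\|\xi'\|\le n^{C\varepsilon'}\|\tilde A\xi\|.$$
Choosing $C\varepsilon'<\varepsilon$ proves the lemma. ∎

**Step 2: imitating a motion of the signal.** Let $Q=I-vv^\top$. For $q\in\mathbb R^n$, put $a=Qq$. Moving $v$ in direction $a$ moves $T$ in the direction
$$b_q=\beta\sum_{c\le m}v_1\otimes\cdots\otimes v_{c-1}\otimes a\otimes v_{c+1}\otimes\cdots\otimes v_k.$$
A much shorter tensor has almost the same effect on the data. Define
$$y_q=\big(\theta_H(av^\top+va^\top)\big)_{H\in\mathcal H},\qquad w^0_q=\sqrt n\,By_q.$$
We regard $b,y,w^0$ as linear maps of $q$. Note that $\|y\|=O(1)$ and $\|y\|_F=O(\sqrt n)$.

**Lemma 11.** *The residual $r=\tilde A(b-w^0)$ satisfies $\|r\|_F\prec n^{3/4}$.*

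*Proof.* Let $R\subseteq V(H)$, and let $h$ be a half-edge of color at most $m$ at a vertex of $R$. Let $\Theta(R,h)$ be $\lambda^{|R|}{:}H_R{:}(Z)$ with $a$ in place of $v$ in the cap at $h$. Differentiating (7) gives the first identity below. Applying (7) to each $H\setminus K$ gives the second:
$$\partial_{b_q}X_H=\sum_{R,h}\Theta(R,h),\qquad ((I+N)y_q)_H=\sum_{R,h}\nu(R,h)\,\Theta(R,h).$$
Here $\nu(R,h)$ counts the irreducible two-point subgraphs $K\subseteq R$ with $h\in\partial K$. There are three cases.

- If $h\notin\partial R$, then $\Theta(R,h)$ contains the factor $\langle a,v\rangle=0$.
- If $h\in\partial R$ and $|\partial R|=2$, then $R$ is a chain of irreducible blocks starting at $h$. Any $K$ counted by $\nu$ is an initial segment of this chain, hence its first block. So $\nu(R,h)=1$.
- If $h\in\partial R$ and $|\partial R|\ge3$, regard $h$ as a third leg. Lemma 7, with $\ell=3$ and $\kappa\ge2$, shows that the map $q\mapsto\Theta(R,h)$ has Frobenius norm $\prec n^{1/4}$.

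Hence $\|\partial_bF-(I+N)y\|_F\prec n^{1/4}$. Since $J$ has bounded rank, $\|Jy\|_F\prec1$. The last term of (12), applied to $y$, also has Frobenius norm $\prec1$. Therefore
$$\|A(b-w^0)\|_F=\sqrt n\,\|\partial_bF-ABy\|_F\prec n^{3/4}.$$

It remains to treat the coordinates indexed by $U$. The linear form $q\mapsto\langle e_U,w_q^0\rangle$ has norm $\prec\sqrt n$. The form $q\mapsto\langle e_U,b_q\rangle$ is $\lambda$ times a sum of capped one-leg networks applied to $Qq$. Its norm is $\prec n^{1/4}$ by Lemma 7. ∎

**Step 3: making the imitation exact.** Put $w^1=\tilde A^+r$. Since $r$ takes values in the range of $\tilde A$,
$$A(b_q-w^0_q-w^1_q)=0. \tag{13}$$

Let $d_*$ be the largest rank of the polynomial matrix $\tilde A$ over all tensors, and let $\tau(T)$ be its $d_*$-th singular value. The rank equals $d_*$ almost everywhere, and in particular on the open set $\{\tau>0\}$. Define the cutoff
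$$\chi=\min\{1,(n^{1/20}\tau-1)_+\}.$$
It is locally Lipschitz, with gradient bounded by a polynomial in $n$ and $\|T\|_F$. By Lemma 10, $\chi=1$ and $\nabla\chi=0$ with overwhelming probability. So every term below that contains $1-\chi$ or $\nabla\chi$ is smaller in $L^2$ than any power of $n$.

On the support of $\chi$ we have $\|\tilde A^+\|\le n^{1/20}$. Both $\tilde A$ and $r$ are polynomials of bounded degree in $Z$. By (A6), $\|\partial_{Z'}\tilde A\|\prec1$ and $\|\partial_{Z'}r\|_F\prec n^{3/4}$. Then (A5) gives
$$\|\chi w^1\|_F+\|\partial_{Z'}(\chi w^1)\|_F\prec n^{3/4+1/10}.$$
Summing (A3) over an orthonormal basis of vectors $q$, we obtain
$$\sum_q\mathbb E\,\delta(\chi w_q^1)^2=o(n^2). \tag{14}$$

**Step 4: integration by parts.** On the space of pairs $(v,Z)$, consider the vector field
$$V_q=\chi\cdot\big(Qq,\ -w_q^0-w_q^1\big).$$
By (13), the derivative of $F$ along $V_q$ is zero.

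Write $\langle\zeta,q\rangle$ for the divergence of $V_q$ with respect to the law of $(v,Z)$. The spherical divergence of $Qq$ is $-(n-1)\langle v,q\rangle$, so
$$\langle\zeta,q\rangle=-(n-1)\chi\langle v,q\rangle+\chi\,\delta(w_q^0)+\delta(\chi w_q^1)+\partial_{b_q-w_q^0}\chi. \tag{15}$$

By (7), (8) and (10), the matrix with entries $\delta(u_{H,ij}(T))$ equals
$$\sum_{R\not\ni\text{root}}\lambda^{|R|}{:}H_R{:}(Z)=X_H(Z)+O_\prec(n^{-1/4}).$$
Let $W=\sum_H\theta_HX_H(Z)$, which is symmetric. It follows that
$$\delta(w_q^0)=n\,\big\langle q,\ QWv+O_\prec(n^{-1/4})\big\rangle,$$
with an error vector that does not depend on $q$.

Lemma 7 gives $v^\top Wv\prec n^{-1/2}$, and (10) gives $X=W+\Sigma vv^\top+O_\prec(n^{-1/4})$. Substituting these and (14) into (15),
$$\mathbb E\,\big\|n^{-1}\zeta-\big(X-(1+\Sigma)I\big)v\big\|^2\to0. \tag{16}$$

Let $\psi$ be smooth and compactly supported, and let $q'\in\mathbb R^n$. The divergence of the field $\psi(F)\langle q',v\rangle V_q$ has mean zero. Since $\psi(F)$ has zero derivative along $V_q$,
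$$\mathbb E\Big[\psi(F)\big(\langle q',v\rangle\langle\zeta,q\rangle+\chi\langle q',Qq\rangle\big)\Big]=0.$$
This holds for all such $\psi$, so $\mathbb E[\zeta v^\top\mid F]=-\mathbb E[\chi Q\mid F]$. The right side has norm at most one. Divide by $n$ and use (16). Since $X$ is a function of $F$, this proves (3).

**Step 5: conclusion.** Let $\Phi=\mathbb E[vv^\top\mid F]$. The supremum in the theorem equals $\mathbb E\|\Phi\|$.

Let $E_\eta$ be the spectral projection of $X$ on $[1+\Sigma-\eta,\,1+\Sigma+\eta]$. By (3), $\mathbb E\|(I-E_\eta)\Phi\|\to0$ for each $\eta>0$. Hence
$$\mathbb E\|\Phi-E_\eta\Phi E_\eta\|\to0,\qquad \mathbb E\|\Phi\|\le\mathbb E\operatorname{Tr}(E_\eta\Phi)+o(1)=\mathbb E\,v^\top E_\eta v+o(1). \tag{17}$$

By Theorem 2, $X$ is within $o(1)$ in norm of $\Sigma vv^\top+\sqrt\Sigma\,G$, in probability. Apply (A4) with $t=\sqrt\Sigma$. The spectral measure of $X$ at $v$ converges to a measure with mass $\rho$ at the point $1+\Sigma$. This is also true when $\Sigma=0$, since then $\|X\|\to0$. Letting $\eta\downarrow0$ in (17) gives
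$$\limsup_{n\to\infty}\mathbb E\|\Phi\|\le\rho.$$
This proves every claim when $\Sigma\le1$.

If $\Sigma>1$, the top eigenvalue is isolated, so (A4) gives $\langle\hat v,v\rangle^2\to\rho$ in probability. For small $\eta$ we have $E_\eta=\hat v\hat v^\top$ with probability tending to one. On that event,
$$E_\eta\Phi E_\eta=\mathbb E[\langle\hat v,v\rangle^2\mid F]\,\hat v\hat v^\top.$$
The scalar factor tends to $\rho$ in $L^1$, and (17) finishes the proof. ∎

### Proof of Proposition 5

A closed graph on $d$ labeled vertices is a $k$-tuple of perfect matchings. So the logarithm in (4) is the exponential generating function of connected closed graphs.

A two-point graph of a given color corresponds to a connected closed graph with a marked vertex, namely its root. Marked graphs have no nontrivial automorphisms, so $g$ counts two-point graphs. The decomposition into chains gives $1+g=1/(1-\sum_ds_dx^d)$, which is (4).

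Fix two colors other than that of the legs. If they form a single cycle through all vertices, the graph is irreducible. This cycle and the root label the vertices, and the other $k-2$ matchings are arbitrary. For even $d$ we therefore have
$$\big((d-1)!!\big)^{k-2}\le s_d\le\frac{((d-1)!!)^k}{(d-1)!}\le d\,\big((d-1)!!\big)^{k-2}.$$

Put $\lambda=t\,(e/D)^{(k-2)/4}$. By Stirling's formula, up to constant factors, $s_d\lambda^{2d}$ lies between $t^{2d}(d/D)^{(k-2)d/2}$ and $d$ times this quantity. If $t>1$, the last nonzero term of $\Sigma_D(\lambda)$ diverges as $D\to\infty$. If $t<1$, then $\Sigma_D(\lambda)\to0$ by dominated convergence. Hence $\lambda_D\sim(e/D)^{(k-2)/4}$. ∎
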